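\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\va}{\bm{a}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vY}{\bm{Y}}
\newcommand{\im}{\sqrt{-1}\,}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf A short proof of the joint asymptotic normality
of the empirical kernel of a discrete-time semi-Markov chain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The joint asymptotic normality of the empirical kernel of a Markov renewal
chain, a theorem of Ogata, Hern\'andez Ru\'{\i}z and Yano, is deduced from one
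identity of Wald's type and the strong law of large numbers. No central limit
theorem is quoted, and the random number of jumps is never replaced by a
deterministic one.
\end{abstract}

\section{Introduction}

For Markov chains, the asymptotic normality of the empirical transition
probabilities is classical; see Anderson--Goodman \cite{AG} and Billingsley
\cite{B}, and Su--Banerjee--Klabjan \cite{SBK} for controlled chains. For Markov
renewal processes in continuous time, Pyke--Schaufele \cite{PS} proved a central
limit theorem (CLT), and Moore--Pyke \cite{MP} and Gill \cite{G} found limit laws
for estimators of the kernel.

For Markov renewal chains in discrete time, Barbu--Limnios
\cite[Theorem 4.2]{BL} treated one entry of the empirical kernel at a time, and
Ogata--Hern\'andez Ru\'{\i}z--Yano \cite{OHY} treated all entries jointly. This
note gives a simpler proof of the joint result. We keep the notation of
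\cite{OHY}.

Fix a finite set $E$, and put $\bN=\{0,1,2,\ldots\}$ and
$\tilde{E}=E\times E\times\bN$. Sums over $i$ or $j$ run over $E$, and sums over
$k$ run over $\bN$. A \emph{semi-Markov kernel} is a family
$\vq=(q_{ij}(k))_{(i,j,k)\in\tilde{E}}$ of nonnegative numbers with
$q_{ij}(0)=0$ and $\sum_{j,k}q_{ij}(k)=1$ for each $i$. Under $\bP_{i_0}$, the
states $J_n$ and the holding times $X_n$ start from $(J_0,X_0)=(i_0,0)$ and obey
\begin{align}
\bP_{i_0}(J_n=j,\ X_n=k\mid\cF_{n-1})=q_{J_{n-1}j}(k)
\quad\text{for $n\ge1$},
\label{eq: markov}
\end{align}
where $\cF_n=\sigma(J_l,X_l: l\le n)$. With the jump times
$S_n=X_0+\cdots+X_n$, the pair $(J,S)$ is the \emph{Markov renewal chain} with
kernel $\vq$.

Let $\tau_i$ be the first $n\ge1$ with $J_n=i$. The hypotheses of \cite{OHY} are:
\begin{description}
\item[(A1)] The Markov chain $J$ is irreducible.
\item[(A2)] For each $i$, the support of the law of $S_{\tau_i}$ under $\bP_i$
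has greatest common divisor one.
\item[(A3)] For each $i$, the \emph{mean recurrence time}
$\mu_{ii}:=\bE_iS_{\tau_i}$ is finite.
\end{description}

Up to time $M$ one observes $N(M):=\max\{n: S_n\le M\}$ jumps, of which
$N_i(M):=\sum_{n=1}^{N(M)}1_{\{J_{n-1}=i\}}$ start from $i$. The
\emph{empirical kernel} $\hat{\vq}(M)$ has the entries
\begin{align}
\hat{q}_{ij}(k,M):=\frac{1}{N_i(M)}\sum_{n=1}^{N(M)}
1_{\{J_{n-1}=i,\ J_n=j,\ X_n=k\}},
\end{align}
with any fixed value when $N_i(M)=0$. The centered Gaussian law with covariance
matrix $V$ is denoted by $\cN(\bm{0},V)$.

Here is the main theorem of \cite{OHY}. We omit {\bf (A2)} from it, since the
proof makes no use of that hypothesis.

\begin{Thm}[cf.\ Ogata--Hern\'andez Ru\'{\i}z--Yano {\cite[Theorem 1.3]{OHY}}]
\label{thm: main}
Assume {\bf (A1)} and {\bf (A3)}, and let $i_0\in E$. Under $\bP_{i_0}$,
\begin{align}
\sqrt{M}\,\bigl(\hat{\vq}(M)-\vq\bigr)
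\xrightarrow[M\to\infty]{\rm d}\cN(\bm{0},V^{\vq})
\end{align}
in $\bR^{\tilde{E}}$ with the product topology, where
\begin{align}
V^{\vq}_{(i,j,k)(i',j',k')}
=\mu_{ii}1_{\{i=i'\}}q_{ij}(k)\bigl(1_{\{j=j',\ k=k'\}}-q_{i'j'}(k')\bigr).
\label{eq: V}
\end{align}
\end{Thm}

The proof in \cite{OHY} has two stages. First, the martingale CLT is applied to a
deterministic number of jumps, and the ergodic theorem gives the variance in
terms of the invariant law $\nu$ of $J$. Second, the result is carried over to
the horizon $M$. This uses laws of large numbers for $N(M)$ and $N_i(M)$, the
identity $\sum_j\nu_j\bE_jS_1=\mu_{ii}\nu_i$, and the substitution of $N(M)$ for a
deterministic index. The substitution, whose details are left to the reader
there, calls for an argument of Anscombe's type \cite{A}. The two classical
methods, Billingsley's array of independent variables \cite{B,SBK} and the
decomposition into excursions \cite{PS}, also start from a CLT for a fixed number
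of terms and then pass to a random number.

The proof below works at the horizon $M$ throughout. We divide the complex
exponential of each jump's contribution by its conditional mean, and multiply
these ratios up to the first jump after time $M$. The product has mean exactly
one. Each divisor depends only on the state from which the jump starts, so the
divisors of the observed jumps combine into an explicit function of the counts
$N_i(M)$. This function is bounded because $N(M)\le M$, and bounded convergence
then yields the Gaussian characteristic function. Of all the ingredients in the
previous paragraph, only the law of large numbers for $N_i(M)$ remains, and we
prove it.

The devices themselves are not new. The mean-one identity is a version of Wald's
fundamental identity \cite{W}. Division by a product of conditional
characteristic functions underlies the general limit theorems of
Jacod--K{\l}opotowski--M\'emin \cite{JKM} and Jakubowski \cite{J}. The centered
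counts and the reduction to finitely many coordinates are as in \cite{OHY}. The
contribution of this note is the observation that, for the empirical kernel, the
identity does all the work, without the truncation and localization that the
general theorems require.

No result of these papers is used. We rely only on the strong Markov property,
the recurrence of finite irreducible chains, the strong law for i.i.d.\
variables, L\'evy's continuity theorem, Slutsky's theorem, and the fact that
convergence in law in a countable product of real lines is equivalent to
convergence of the finite-dimensional laws \cite[Theorem 4.29]{K}.

Section \ref{sec: mu} contains the law of large numbers for $N_i(M)$, and
Section \ref{sec: q} the proof of Theorem \ref{thm: main}.

\section{Estimation of the mean recurrence times}\label{sec: mu}

From now on we assume {\bf (A1)} and {\bf (A3)}, work under $\bP_{i_0}$, and write
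$\bE$ for $\bE_{i_0}$. Since $q_{ij}(0)=0$, we have $X_n\ge1$ a.s.\ for $n\ge1$.
Hence $\mu_{ii}\ge1$ and
\begin{align}
\sum_iN_i(M)=N(M)\le M.
\label{eq: bound}
\end{align}

The next lemma says that $M/N_i(M)$ is a strongly consistent estimator of
$\mu_{ii}$. It is well known (see \cite[Chapter 3]{BL}), and the proof is the
usual one from renewal theory.

\begin{Lem}\label{lem: LLN}
For each $i\in E$, we have $N_i(M)/M\to1/\mu_{ii}$ a.s.\ as $M\to\infty$.
\end{Lem}

\begin{proof}
The finite irreducible chain $J$ visits $i$ infinitely often a.s. Let
$T_1<T_2<\cdots$ be the values of $S_n$ at the indices $n\ge0$ with $J_n=i$. By
the strong Markov property, the differences $T_{r+1}-T_r$ are i.i.d.\ with mean
$\mu_{ii}$, so $T_r/r\to\mu_{ii}$ a.s. If $r\ge2$ and $T_r\le M<T_{r+1}$, then
$N_i(M)$ equals $r-1$ or $r$, and therefore
\begin{align}
\frac{r-1}{T_{r+1}}\le\frac{N_i(M)}{M}\le\frac{r}{T_r}.
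\end{align}
As $M\to\infty$ we have $r\to\infty$, and both bounds tend to $1/\mu_{ii}$.
\end{proof}

\section{Estimation of the semi-Markov kernel}\label{sec: q}

Let $\vY(M)$ be the array of centered counts
\begin{align}
Y_{ij}(k,M)
&:=\frac{\mu_{ii}}{\sqrt{M}}\sum_{n=1}^{N(M)}1_{\{J_{n-1}=i\}}
\bigl(1_{\{J_n=j,\ X_n=k\}}-q_{ij}(k)\bigr)
\label{eq: Y}\\
&\phantom{:}=\frac{\mu_{ii}N_i(M)}{M}\cdot
\sqrt{M}\,\bigl(\hat{q}_{ij}(k,M)-q_{ij}(k)\bigr).
\label{eq: Y2}
\end{align}
The first factor in \eqref{eq: Y2} tends to $1$ a.s.\ by Lemma \ref{lem: LLN}. By
Slutsky's theorem, it is enough to show that the finite-dimensional laws of
$\vY(M)$ converge to those of $\cN(\bm{0},V^{\vq})$. By L\'evy's theorem, this
amounts to
\begin{align}
\bE\, e^{\im\va\cdot\vY(M)}\xrightarrow[M\to\infty]{}e^{-v/2},
\qquad v:=\va\cdot V^{\vq}\va,
\label{eq: goal}
\end{align}
for every $\va=(a_{ij}(k))\in\bR^{\tilde{E}}$ with finitely many nonzero entries.
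Here the dot denotes the usual scalar product.

\begin{proof}[Proof of Theorem \ref{thm: main}]
Fix such an $\va$, and put
\begin{align}
m_i:=\sum_{j,k}q_{ij}(k)a_{ij}(k),\qquad
f(i,j,k):=\mu_{ii}\bigl(a_{ij}(k)-m_i\bigr).
\end{align}
Then \eqref{eq: Y} gives
\begin{align}
\va\cdot\vY(M)=\frac{1}{\sqrt{M}}\sum_{n=1}^{N(M)}f(J_{n-1},J_n,X_n).
\label{eq: sum}
\end{align}
The function $f$ is bounded, and $\sum_{j,k}q_{ij}(k)f(i,j,k)=0$ for each $i$. By
\eqref{eq: V}, the variances $\sigma_i^2:=\sum_{j,k}q_{ij}(k)f(i,j,k)^2$ satisfy
\begin{align}
\sum_i\frac{\sigma_i^2}{\mu_{ii}}
=\sum_i\mu_{ii}\Bigl(\sum_{j,k}q_{ij}(k)a_{ij}(k)^2-m_i^2\Bigr)=v.
\label{eq: var}
\end{align}
Since $f$ is bounded, Taylor's formula gives
\begin{align}
\varphi_i(M):=\sum_{j,k}q_{ij}(k)\,e^{\im f(i,j,k)/\sqrt{M}}
=1-\frac{\sigma_i^2}{2M}+O(M^{-3/2}).
\end{align}
Take $M$ so large that $|\varphi_i(M)-1|\le1/2$ for all $i$. With the principal
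logarithm, the deterministic numbers $c_i(M):=-M\log\varphi_i(M)$ tend to
$\sigma_i^2/2$.

For a fixed such $M$, consider the bounded variables
\begin{align}
U_n:=\frac{e^{\im f(J_{n-1},J_n,X_n)/\sqrt{M}}}{\varphi_{J_{n-1}}(M)}
\quad\text{for $n\ge1$}.
\end{align}
By \eqref{eq: markov}, $\bE[U_n\mid\cF_{n-1}]=1$. Let $U_n'$ equal $U_n$ on the
event $\{n\le N(M)+1\}=\{S_{n-1}\le M\}$, and $1$ elsewhere. This event belongs to
$\cF_{n-1}$, so $U_n'$ is $\cF_n$-measurable and $\bE[U_n'\mid\cF_{n-1}]=1$. Using
\eqref{eq: bound} and conditioning successively on $\cF_M,\ldots,\cF_0$, we get
\begin{align}
\bE\bigl[U_1\cdots U_{N(M)+1}\bigr]=\bE\bigl[U_1'\cdots U_{M+1}'\bigr]=1.
\label{eq: wald}
\end{align}

Of the first $N(M)$ jumps, exactly $N_i(M)$ start from $i$, and each of these
contributes the factor $1/\varphi_i(M)=e^{c_i(M)/M}$. So, by \eqref{eq: sum}, the
identity \eqref{eq: wald} reads
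\begin{align}
\bE\bigl[e^{\im\va\cdot\vY(M)}\,G(M)\bigr]=1,\qquad
G(M):=U_{N(M)+1}\exp\Bigl(\sum_ic_i(M)\frac{N_i(M)}{M}\Bigr).
\label{eq: key}
\end{align}
Now let $M\to\infty$. We have $|U_n|\le2$, and $U_n\to1$ uniformly in $n$, because
$f$ is bounded and $\varphi_i(M)\to1$. The exponent in $G(M)$ is bounded by a
deterministic constant, by \eqref{eq: bound}. It tends a.s.\ to $v/2$, by Lemma
\ref{lem: LLN} and \eqref{eq: var}. Thus $G(M)$ is uniformly bounded and tends
a.s.\ to $e^{v/2}$. By \eqref{eq: key} and bounded convergence,
\begin{align}
\bigl|e^{v/2}\,\bE\, e^{\im\va\cdot\vY(M)}-1\bigr|
\le\bE\bigl|e^{v/2}-G(M)\bigr|\xrightarrow[M\to\infty]{}0.
\end{align}
This proves \eqref{eq: goal}, and with it the theorem.
\end{proof}

\end{document}
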